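# Asymptotic Sufficiency of the Residual Plot for Goodness-of-fit Testing in Linear Regression Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The fit of a linear model is usually judged from the plot of residuals against fitted values, and tests based on cumulative sums of residuals make this judgement formal. The plot reduces all covariates to one number, so one might expect it to fall behind other methods as their number grows. We prove the opposite. Let the regression function be linear up to a small, otherwise arbitrary function of the linear predictor and of any number of further unknown linear combinations of the covariates. With normal errors, we bound the information that is lost when the residuals are only plotted against the fitted values and the leverages. The bound holds for every design and sample size. With $p$ parameters, comparable leverages and root-$n$ alternatives, any test can be replaced by a test based on the plot with the same size and almost the same power, except on a set of directions whose probability is exponentially small in $p$. Sufficiency extends to departures of order $o(p^{1/4}n^{-1/2})$, and this order is sharp. For normal covariates we find the power envelope of all affine invariant tests, also when $p$ is proportional to $n$, and reach it with permutation tests based on the cumulative residual process. Versions for non-normal errors are given.

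## 1 Introduction

The standard check of the linear model

$$Y_i=\mathbf x_i^T\theta+\epsilon_i,\qquad i=1,\dots,n,\quad \theta\in\mathbb R^p, \tag{1}$$

is the plot of the residuals $e_i$ against the fitted values $\hat Y_i$ (Anscombe and Tukey, 1963). Blagus, Peterlin and Stare (2019) turned this plot into tests of the hypothesis $H_0$ that (1) holds. They used the process

$$W_n(t)=\frac1{\sqrt{n\hat\sigma^2}}\sum_{i=1}^n e_iI(\hat Y_i\le t),$$

and calibrated it by permuting the residuals. They regarded the fitted values as the natural ordering for a check of the whole model. They also stated that $n^{-1/2}\sup_t|W_n(t)|$ has a positive limit under every fixed alternative.

The last statement needs a restriction. Let $Y=x_1+x_2^2+\epsilon$ with independent standard normal covariates. The limiting residual $x_2^2-1+\epsilon$ is independent of the limiting fitted value $1+x_1$. The uniform law of large numbers over half-planes then gives $n^{-1/2}\sup_t|W_n(t)|\to0$. The plot therefore discards something, and the question is whether another test can make use of what it discards.

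We show that with many covariates, and a small lack of fit, no test can do so unless it is told in which direction to look. Our results are as follows.

- For every fixed design and normal errors, the residuals behave as if their mean were determined by a smooth function of the fitted value and the leverage (Theorem 1).
- Sums of residuals over the cells of a grid in the plot are therefore approximately sufficient. For a given shape of the nonlinearity, one weighted sum of residuals is almost most powerful (Theorem 2).
- For normal covariates we obtain the exact local power envelope of all affine invariant tests, for every direction. Linear functionals of $W_n$ reach it (Theorem 3).
- Sufficiency can fail once the lack of fit exceeds the order $p^{1/4}n^{-1/2}$ (Proposition 1).
- With non-normal errors, the unknown directions act only as additional independent noise (Theorem 4). This gives the power envelope for normal covariates and $p=o(n)$ (Theorem 5).

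### 1.1 Existing approaches

Cumulative sums of residuals were studied by Su and Wei (1991) and Stute (1997). The ordering by the linear predictor was used by Lin, Wei and Ying (2002) and Stute and Zhu (2002). Because that ordering misses some alternatives, later work adds estimated or random directions, weights, partitions or learning algorithms (Guo, Wang and Zhu, 2016; Shah and Bühlmann, 2018; Tan and Zhu, 2019; Tan, Tang and Zhu, 2026; Hu, Li and Xia, 2026; Delgado and Raiola, 2026). These papers establish the size and power of particular tests, several of them for growing $p$.

Tukey (1949) tested the squared fitted values as an added covariate. Milliken and Graybill (1970) showed that such tests are exact under normal errors for any function of the fitted values. Peterlin (2026) gives an exact conditional calibration of residual processes in mixed models. The tests we use are of the Milliken–Graybill form, and our contribution is their optimality.

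Optimal tests are known when the departure is specified up to finitely many parameters (Stute, 1997; Stute and Zhu, 2005). Janssen (2000) and Escanciano (2009) showed that an omnibus test has appreciable local power only on a finite-dimensional space, which depends on the test. Li and Duan (1989) and Cook (1994) justified plots against fitted values at the population level, under a single-index model and a linearity condition on the covariates. Hall and Li (1993) showed that this condition holds approximately for most directions in high dimension. The order $p^{1/4}n^{-1/2}$ is familiar from the detection of a linear signal (Ingster, Tsybakov and Verzelen, 2010), and Hermite expansions are standard in detection problems with normal covariates (Damian et al., 2024). We are not aware of an earlier theorem that compares the residual plot with all tests, or of one that does so for an arbitrary design.

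Our proof combines the logarithmic Sobolev inequality of Gross (1975) with the entropy form of the geometric Brascamp–Lieb inequality (Ball, 1989; Carlen and Cordero-Erausquin, 2009). The second inequality needs a decomposition of the identity, which the hat matrix of any design supplies. The proof of Theorem 4 also uses a contraction argument of a kind common in distributed estimation (Braverman et al., 2016).

## 2 The residual plot and its optimality

We first introduce the notation, the alternatives and the assumptions. We then treat fixed designs, normal covariates and non-normal errors in turn. All proofs are given in the Supplementary material.

### 2.1 Notation

The design $\mathbf x\in\mathbb R^{n\times p}$ has rank $p\le n-2$, and its first column is $\mathbf 1$. Write $\mathbf P=\mathbf x(\mathbf x^T\mathbf x)^{-1}\mathbf x^T$ and $\mathbf M=\mathbf I-\mathbf P$. Then $\hat Y=\mathbf PY$, $e=\mathbf MY$ and $\hat\sigma^2=\|e\|^2/(n-p)$. The leverages are $h_i=\mathbf P_{ii}$.

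Let $\mathbf R=(\mathbf P_{ij}/\sqrt{h_ih_j})$ be the correlation matrix of the fitted values. We define the effective dimension of the design as

$$d=n/\lambda_{\max}(\mathbf R).$$

It satisfies $n\min_ih_i\le d\le p$. Thus $d$ is of order $p$ whenever no leverage is much smaller than the average.

We write $D(\cdot\|\cdot)$ for the Kullback–Leibler divergence, $\Phi$ for the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$. The variables $Z_1,Z_2,\dots$ are independent and standard normal, and $H_0,H_1,\dots$ are the orthonormal Hermite polynomials. Tests may be randomized.

### 2.2 The alternatives and the proposed test

We consider the alternatives

$$Y_i=\mathbf x_i^T\theta+g_i+\epsilon_i,\qquad g_i=g(\mathbf x_i^T\theta,\mathbf x_i^T\gamma_2,\dots,\mathbf x_i^T\gamma_k). \tag{2}$$

Here $k\ge1$ is arbitrary and $g$ is measurable. This covers a wrong link, curvature in an unknown direction and interactions between unknown directions. We call $\vartheta=(\theta,\gamma_2,\dots,\gamma_k)$ the directions, and write $\mathbf g=(g_1,\dots,g_n)^T$.

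To measure sets of directions we use the distribution $\pi_0$ under which, independently,

$$\theta\sim N\big((\mu,0,\dots,0)^T,\ \tau^2\sigma^2(\mathbf x^T\mathbf x)^{-1}\big),\qquad \gamma_j\sim N\big(0,\ \tfrac np(\mathbf x^T\mathbf x)^{-1}\big).$$

The constants $\mu\in\mathbb R$ and $\tau>0$ are arbitrary, and $\sigma^2$ is the error variance. This is the distribution of Zellner (1986), and it favours no linear combination of the covariates. Put $\rho^2=\tau^2/(1+\tau^2)$ and

$$G(y,h)=E\,g\Big(\mu+\rho^2(y-\mu)+\rho\sigma\sqrt h\,Z_1,\ \sqrt{nh/p}\,Z_2,\ \dots,\ \sqrt{nh/p}\,Z_k\Big). \tag{3}$$

Let $\mathbf G$ be the vector with entries $G(\hat Y_i,h_i)$.

For a vector $a$ that depends only on $\hat Y$ and the design, let

$$T(a)=\frac{a^Te}{\hat\sigma\|\mathbf Ma\|}.$$

Rejecting for large $T(a)$ is the one-sided $t$-test for $a$ as an added covariate. It is exact under normal errors, because $e$ and $\hat Y$ are then independent. If $\mathbf Ma=0$, we reject with probability $\alpha$.

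The proposed test $\varphi^*$ is the level $\alpha$ test based on $T(\mathbf G)$. With equal leverages it is based on a linear functional of $W_n$, since $\mathbf G^Te/\hat\sigma=\sqrt n\int G(t,p/n)\,dW_n(t)$.

### 2.3 Assumptions

Each result states which of the following assumptions it uses.

**(A1)** The errors are i.i.d. $N(0,\sigma^2)$ and independent of the design.

**(A2)** The design is fixed, (2) holds, and $|g|\le b\sigma/\sqrt n$ for some $b>0$.

**(A3)** The covariate vectors are i.i.d. normal, with any mean and any nonsingular covariance matrix. The responses are

$$Y_i=\mu+sU_{i1}+n^{-1/2}f(U_{i1},\dots,U_{ik})+\epsilon_i,$$

where $(U_{i1},\dots,U_{ik})\sim N(0,\mathbf I_k)$ is the image of the $i$th covariate vector under an arbitrary affine map that does not depend on $i$. The quantities $k$, $\mu$, $s>0$, $f$ and the error law are fixed, and $Ef(Z_1,\dots,Z_k)^2<\infty$. Moreover $p/\log n\to\infty$ and $p/n\to\kappa\in[0,1)$.

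**(A4)** The errors are i.i.d. and independent of the design, with mean zero and finite variance. Their density $q$ is absolutely continuous, has finite Fisher information $\mathcal I$, and satisfies $\chi^2(q(\cdot-t)\|q)=O(t^2)$ as $t\to0$.

Assumption (A2) imposes no condition on the design and no smoothness on $g$. Root-$n$ alternatives correspond to bounded $b$. Assumption (A4) holds for normal, logistic and Laplace errors, and for Student errors with finite variance.

### 2.4 Sufficiency of the residual plot for a fixed design

Let $\pi$ be any distribution of the directions, and let $\mathbb P_\pi$ be the law of $Y$ when $\vartheta\sim\pi$. Let $\mathbb Q_\pi$ be the law under which $\hat Y$ has the same distribution as under $\mathbb P_\pi$, while

$$e\mid\hat Y\ \sim\ N(\mathbf M\mathbf G,\ \sigma^2\mathbf M).$$

This conditional law does not involve $\pi$. Its likelihood ratio with respect to $H_0$ depends on the residuals only through $\sum_ie_iG(\hat Y_i,h_i)$. Our main result bounds the error of this description.

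**Theorem 1.** *Under (A1) and (A2), for every design and every $\pi$,*

$$D(\mathbb P_\pi\|\mathbb Q_\pi)\le\frac{b^2}{d}\Big\{D(\pi\|\pi_0)+\frac{b^2}2\Big\}.$$

**Remark 1.** For $\pi=\pi_0$ the bound is $b^4/(2d)$. It tends to zero when $\sup|g|/\sigma=o(d^{1/4}n^{-1/2})$. The term $D(\pi\|\pi_0)$ measures prior knowledge of the directions. For root-$n$ alternatives, such knowledge has no effect on the conditional law of the residuals as long as it is $o(d)$.

Since $\pi$ is arbitrary, Theorem 1 also gives statements about individual directions. For $\eta>0$ put

$$\omega(\eta)=\exp\Big(\frac{b^2}2-\frac{\eta^2d}{2b^2}\Big).$$

A test is *similar* if its rejection probability under (1) and (A1) equals $\alpha$ for every $\theta$. A *grid of mesh* $c\in(0,1/2]$ is a countable measurable partition of $\mathbb R\times(0,\infty)$ such that any two points $(y,h)$ and $(y',h')$ of one cell satisfy

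$$|y-y'|\le c\sigma\sqrt{h'},\qquad |h/h'-1|\le c/\sqrt k.$$

The *cell sum* of a cell is the sum of those $e_i$ for which $(\hat Y_i,h_i)$ lies in it.

**Theorem 2.** *Assume (A1) and (A2).*

*(a) There is a constant $C_\alpha$, depending only on $\alpha$, such that every similar test $\varphi$ satisfies*

$$\pi_0\Big\{\vartheta:\ E_\vartheta\varphi>E_\vartheta\varphi^*+\frac{C_\alpha}{\sqrt{n-p}}+\eta\Big\}\le\omega(\eta).$$

*(b) Let $\varphi$ be any test, and fix a grid of mesh $c$. There is a test $\bar\varphi$, depending on the data only through $\hat Y$, $\hat\sigma$ and the cell sums, which has the same rejection probability as $\varphi$ under every normal linear model. For all $g$, $\mu$ and $\tau$, this same test satisfies*

$$\pi_0\big\{\vartheta:\ |E_\vartheta\varphi-E_\vartheta\bar\varphi|>2bc+\eta\big\}\le2\,\omega(\eta).$$

**Remark 2.** With equal leverages the cells can be taken to be intervals of fitted values of length $c\sigma\sqrt{p/n}$. The cell sums are then the increments of $\sqrt{n\hat\sigma^2}\,W_n$. If the fitted values lie in a bounded range, the residuals are reduced to $O(c^{-1}\sqrt{n/p})$ numbers, whatever the shape of the nonlinearity.

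**Remark 3.** The proofs of Theorem 1 and Theorem 2(a) allow a different function $g$ for each observation. If $g$ also depends on a named covariate $x_{ij}$, then the $i$th weight becomes a function of $(x_{ij},\hat Y_i,h_i)$. This explains the role of the partial model checks of Blagus et al. (2019): a covariate that is suspected in advance is the only axis that has to be added to the plot.

### 2.5 The power envelope with normal covariates

With normal covariates the exceptional set can be removed. A test is *invariant* if it depends on the data only through $(Y,\mathbf P)$, so that it is unaffected by nonsingular affine transformations of the covariates. Under (A3) put

$$a_j=E\{f(Z_1,\dots,Z_k)H_j(Z_1)\},\qquad \rho_\kappa^2=\frac{s^2}{s^2+\kappa\sigma^2},$$

$$\lambda^2=\frac{1-\kappa}{\sigma^2}\sum_{j\ge2}\rho_\kappa^{2j}a_j^2. \tag{4}$$

Let $V_1,\dots,V_n$ be the fitted values, standardized to have empirical mean zero and variance one. For a function $w$, write $w(V)$ for the vector with entries $w(V_i)$, and put $w_j=E\{w(Z_1)H_j(Z_1)\}$.

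**Theorem 3.** *Assume (A1) and (A3).*

*(a) Let $\varphi_n$ be invariant tests that have level $\alpha$ for every $\theta$, conditionally on the design. Then $\limsup_nE\varphi_n\le\Phi(\lambda-z_\alpha)$.*

*(b) Let $w$ be continuous, of polynomial growth and not affine. The power of the test based on $T(w(V))$ converges to $\Phi(\lambda_w-z_\alpha)$, where*

$$\lambda_w=\frac{\sqrt{1-\kappa}\,\sum_{j\ge2}\rho_\kappa^ja_jw_j}{\sigma\big(\sum_{j\ge2}w_j^2\big)^{1/2}}.$$

*We have $\sup_w\lambda_w=\lambda$, and $\lambda_w=\lambda$ if $w_j=\rho_\kappa^ja_j$ for all $j\ge2$.*

*(c) The limit in (b) is unchanged if the critical value is taken from the permutation distribution. Here the residuals are permuted, the model is refitted and $\hat\sigma$ is recomputed, while the weights $w(V_i)$ are kept.*

**Remark 4.** Formula (4) separates three losses. First, only $E(f\mid U_{i1})$ can be detected. Second, fitting the model costs the factor $1-\kappa$. Third, the error in the fitted values costs the factor $\rho_\kappa^{2j}$ at degree $j$. By part (a), no invariant test avoids any of them. For $\kappa=0.2$ and $s=\sigma$, about 56% of the information on a quadratic component is left, and about 27% on a component of degree six.

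The range of alternatives in Remark 1 cannot be enlarged.

**Proposition 1.** *Assume (A1) and (A3) with $k=2$, $\kappa=0$ and $p\ge\log^2n$, but let $f=b_n\sigma\,\mathrm{sign}(U_{i1})\,\mathrm{sign}(U_{i2})$ with $0<b_n=o(\sqrt n)$. Then $G\equiv0$. If $b_n/p^{1/4}\to0$, the tests in Theorem 3(a) have limiting power at most $\alpha$. If $b_n/p^{1/4}\to\infty$, some such test has power tending to one.*

### 2.6 Non-normal random errors

The unknown directions $\gamma_j$ can be eliminated without normality. Fix the design and $\theta$, let $k\ge2$, and let $g_i$ be as in (2) with $|g|\le\delta$. Suppose that, given the directions, the $Y_i$ are independent with densities $q_i(\cdot\mid g_i)$. Let $\mathbb L_i$ be the law of $Y_i$ when $g_i$ is replaced by

$$g\big(\mathbf x_i^T\theta,\ \sqrt{nh_i/p}\,Z_2,\ \dots,\ \sqrt{nh_i/p}\,Z_k\big).$$

In the next theorem $\pi$ and $\pi_0$ refer to $(\gamma_2,\dots,\gamma_k)$ only.

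**Theorem 4.** *Suppose that $\chi^2(q_i(\cdot\mid t)\|q_i(\cdot\mid t'))\le B^2/n$ for all $i$ and all $t,t'\in[-\delta,\delta]$. Then, for every design, every $\theta$ and every $\pi$,*

$$D(\mathbb P_\pi\|\mathbb L_1\otimes\dots\otimes\mathbb L_n)\le\frac{2B^2}d\big\{D(\pi\|\pi_0)+B^2\big\}.$$

**Remark 5.** The unknown directions thus act as independent noise whose law depends only on the linear predictor and the leverage. This is so even for a test that knows $\theta$ and the error law. For small $\delta$, the condition holds with $B^2=O(n\delta^2)$ under (A4), and also in logistic regression. If (A4) holds, the leverages are equal and $g$ does not involve its first argument, then the product law is itself a linear model with i.i.d. errors.

**Theorem 5.** *Assume (A3) with $\kappa=0$ and (A4), and put $\lambda_q^2=\mathcal I\sum_{j\ge2}a_j^2$. Consider invariant tests whose limiting rejection probability is at most $\alpha$ whenever $f$ is affine. Their limiting power is at most $\Phi(\lambda_q-z_\alpha)$. This bound is approached arbitrarily closely by such tests that use only a plot of residuals against predicted values, where the predictor is fitted on $o(n)$ of the observations.*

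## 3 Examples

### Omission of a quadratic effect

Assume (A1) and (A3). Let $f=\beta\zeta^2$ with $\beta>0$, where $\zeta$ is a standardized covariate that has correlation $r$ with the linear predictor. Then $a_2=\sqrt2\,\beta r^2$ and $a_j=0$ for $j\ge3$, so

$$\lambda=\sqrt{2(1-\kappa)}\,\rho_\kappa^2\,r^2\beta/\sigma.$$

The optimal weight is $w(t)=t^2$, which gives Tukey's test. The case $r=0$ is the local version of the example in the Introduction. There the plot sees nothing, and neither does any other invariant test.

### Omission of an interaction term

Let $f=\beta\zeta_1\zeta_2$, where the two standardized covariates have correlations $r_1$ and $r_2$ with the linear predictor. Then $a_2=\sqrt2\,\beta r_1r_2$, and the higher coefficients again vanish. They vanish for every quadratic polynomial $f$. Tukey's one-sided test is therefore asymptotically uniformly most powerful, among the tests in Theorem 3(a), against all quadratic $f$ with $a_2>0$.

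### Unequal leverages

For a fixed design let $g=\delta\cos(\mathbf x_i^T\gamma_2)$. Then $G(y,h)=\delta\exp\{-nh/(2p)\}$ does not depend on $y$. The almost most powerful test of Theorem 2 looks only at the plot of residuals against leverages. Curvature in an unknown direction thus appears as a trend in that plot.

## 4 Discussion

The ordering by fitted values is usually chosen because it is simple and gives a picture. Our results give it a decision-theoretic justification. With many covariates and a small lack of fit, what remains after the fitted values and leverages have been accounted for is spread over too many directions to be found. A more elaborate test can therefore do little more than choose a different functional of the same plot. We do not claim that the Kolmogorov–Smirnov or the Cramér–von Mises functional is the best choice, since that depends on $g$.

The results have three limitations. The bounds are informative only when $d$ is large compared with $b^4$, so they say nothing about models with two or three covariates. The exceptional set in Theorem 2 may contain directions of special interest, such as the coordinate axes, and partial model checks remain useful for these. Finally, we have not determined the power envelope for non-normal errors when $p$ is proportional to $n$.

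## Supplementary material: proofs

We use Pinsker's inequality in the form $|E_\nu F-E_{\nu'}F|\le\sup|F|\sqrt{2D(\nu\|\nu')}$. It implies that $N(m,\sigma^2\mathbf I)$ and $N(m',\sigma^2\mathbf I)$ are within $\|m-m'\|/(2\sigma)$ of each other in total variation. We also use the inequality of Gross (1975): if $\nu$ has a smooth density $L$ with respect to $N(m,\sigma^2\mathbf I)$, then

$$D\big(\nu\|N(m,\sigma^2\mathbf I)\big)\le\frac{\sigma^2}2E_\nu\|\nabla\log L\|^2. \tag{5}$$

### S.1 An entropy inequality for the design

Let $\mathbf u$ be an $n\times p$ matrix with orthonormal columns and $\mathbf u\mathbf u^T=\mathbf P$. Its $i$th row is $\sqrt{h_i}\,v_i^T$ for a unit vector $v_i$. The matrix $\sum_iv_iv_i^T$ has the same nonzero eigenvalues as $\mathbf R$. Hence

$$\sum_iv_iv_i^T\preceq\frac nd\,\mathbf I. \tag{6}$$

Write $\mathcal N$ for the standard normal law in any dimension and $\mathcal L(\cdot)$ for the law of a random element. The following lemma is a form of the inequality of Carlen and Cordero-Erausquin (2009). We include its short proof.

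**Lemma 1.** *For every random $p\times k$ matrix $\mathbf Z$,*

$$\sum_{i=1}^nD\big(\mathcal L(\mathbf Z^Tv_i)\|\mathcal N\big)\le\frac nd\,D\big(\mathcal L(\mathbf Z)\|\mathcal N\big).$$

*Proof.* Assume that the right side is finite. Let $\mathbf Z_t=\exp(-t)\,\mathbf Z+\sqrt{1-\exp(-2t)}\,\mathbf Z'$, where $\mathbf Z'$ is an independent standard normal matrix. Let $\mathbf S_t$ be the gradient of the log density of $\mathbf Z_t$ relative to $\mathcal N$, evaluated at $\mathbf Z_t$. De Bruijn's identity (Bakry, Gentil and Ledoux, 2014) states that

$$D(\mathcal L(\mathbf Z)\|\mathcal N)=\int_0^\infty E\|\mathbf S_t\|_F^2\,dt.$$

The vector $\mathbf Z_t^Tv_i$ is obtained from $\mathbf Z^Tv_i$ by the same construction. The corresponding gradient is $E(\mathbf S_t^Tv_i\mid\mathbf Z_t^Tv_i)$. By Jensen's inequality and (6),

$$\sum_iE\big\|E(\mathbf S_t^Tv_i\mid\mathbf Z_t^Tv_i)\big\|^2\le E\sum_i\|\mathbf S_t^Tv_i\|^2\le\frac ndE\|\mathbf S_t\|_F^2.$$

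Integrating over $t$ gives the result. ∎

### S.2 Proof of Theorem 1

Assume that $D(\pi\|\pi_0)<\infty$. Expectations refer to model (2) with $\vartheta\sim\pi$.

*Step 1: reduction to posterior means.* The vector $\mathbf M\epsilon$ is independent of $(\vartheta,\hat Y)$. Given $\hat Y$, the density of $e$ on the range of $\mathbf M$ is therefore, at a point $z$, proportional to

$$E\big[\exp\{-\|z-\mathbf M\mathbf g\|^2/(2\sigma^2)\}\mid\hat Y\big].$$

Let $L$ be the ratio of this density to that of $N(\mathbf M\mathbf G,\sigma^2\mathbf M)$. Differentiation and Bayes' formula give

$$\nabla\log L(e)=\sigma^{-2}\,\mathbf M\{E(\mathbf g\mid Y)-\mathbf G\}.$$

The law of $\hat Y$ is the same under $\mathbb P_\pi$ and $\mathbb Q_\pi$. Applying (5) conditionally on $\hat Y$, we obtain

$$D(\mathbb P_\pi\|\mathbb Q_\pi)\le\frac1{2\sigma^2}E\|E(\mathbf g\mid Y)-\mathbf G\|^2. \tag{7}$$

*Step 2: comparison of two posteriors.* Let $\pi^Y$ be the conditional law of $\vartheta$ given $Y$. Let $\pi_0^Y$ be the conditional law in the reference model, in which $\vartheta\sim\pi_0$ and $Y=\mathbf x\theta+\epsilon$.

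Fix $Y$, and parametrize $\vartheta$ by the $p\times k$ matrix $\mathbf Z$ whose columns are defined by

$$\mathbf x\theta=\mu\mathbf 1+\rho^2(\hat Y-\mu\mathbf 1)+\rho\sigma\,\mathbf u\mathbf Z_{\cdot1},\qquad \mathbf x\gamma_j=\sqrt{n/p}\;\mathbf u\mathbf Z_{\cdot j}.$$

This map is a bijection. By the conjugate normal formula, $\mathbf Z$ is standard normal under $\pi_0^Y$. The quantity $g_i$ is a function of $\mathbf Z^Tv_i$, and by (3) its mean under $\pi_0^Y$ is $G(\hat Y_i,h_i)$.

Let $D_i$ be the divergence from $\mathcal N$ of the law of $\mathbf Z^Tv_i$ under $\pi^Y$. Pinsker's inequality gives

$$\{E(g_i\mid Y)-G(\hat Y_i,h_i)\}^2\le\frac{2b^2\sigma^2}nD_i.$$

Summing over $i$ and applying Lemma 1, we get

$$\|E(\mathbf g\mid Y)-\mathbf G\|^2\le\frac{2b^2\sigma^2}dD(\pi^Y\|\pi_0^Y). \tag{8}$$

*Step 3: the chain rule.* The divergence between the joint laws of $(\vartheta,Y)$ in the two models equals $D(\pi\|\pi_0)+E\|\mathbf g\|^2/(2\sigma^2)$. It also equals the divergence between the two laws of $Y$ plus $ED(\pi^Y\|\pi_0^Y)$. Therefore

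$$ED(\pi^Y\|\pi_0^Y)\le D(\pi\|\pi_0)+b^2/2.$$

Together with (7) and (8), this proves the theorem. ∎

### S.3 Proof of Theorem 2

**Lemma 2.** *Let $F(Y)\in[-1,1]$, and suppose that $E_{\mathbb Q_\pi}F\le c_0$ for every $\pi$. Then $\pi_0\{\vartheta:E_\vartheta F>c_0+\eta\}\le\omega(\eta)$.*

*Proof.* Call the set $A$, and suppose that $\pi_0(A)>0$. Take $\pi=\pi_0(\cdot\mid A)$, so that $D(\pi\|\pi_0)=-\log\pi_0(A)$. By Pinsker's inequality and Theorem 1,

$$\eta^2\le(E_{\mathbb P_\pi}F-E_{\mathbb Q_\pi}F)^2\le\frac{2b^2}d\Big\{-\log\pi_0(A)+\frac{b^2}2\Big\}.$$

Rearranging gives the claim. ∎

*Part (a).* Under $H_0$ with the given $\sigma$, the statistic $\hat Y$ is complete and sufficient. A similar test therefore has conditional size $\alpha$ for Lebesgue almost every $\hat Y$ in the column space. The law of $\hat Y$ under $\mathbb Q_\pi$ is absolutely continuous on that space.

Put $\Delta=\|\mathbf M\mathbf G\|/\sigma$. By the Neyman–Pearson lemma, the conditional power of $\varphi$ under $\mathbb Q_\pi$ is at most $\Phi(\Delta-z_\alpha)$. The conditional power of $\varphi^*$ is $E\Phi(\Delta-t_{\alpha,\nu}\sqrt{\chi_\nu^2/\nu})$, where $\nu=n-p-1$ and $t_{\alpha,\nu}$ is the upper Student quantile. These two quantities differ by at most

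$$E\big|t_{\alpha,\nu}\sqrt{\chi^2_\nu/\nu}-z_\alpha\big|\le C_\alpha/\sqrt{n-p}.$$

Now apply Lemma 2 to $F=\varphi-\varphi^*$.

*Part (b).* Given $\hat Y$, let $\mathcal S$ be the span of the vectors $\mathbf M\mathbf 1_C$, where $\mathbf 1_C$ indicates the observations in cell $C$. The cell sums determine the projection of $e$ on $\mathcal S$.

Define $\bar\varphi$ as the average of $\varphi(\hat Y+e')$ over the sphere of residual vectors $e'$ that have the same length as $e$ and the same projection on $\mathcal S$. Whenever $e\mid\hat Y\sim N(m,\tilde\sigma^2\mathbf M)$ with $m\in\mathcal S$, the vector $e$ is conditionally uniform on this sphere. The tests $\varphi$ and $\bar\varphi$ then have the same expectation. In particular, this holds under every normal linear model.

Take two points $(y,h)$ and $(y',h')$ of one cell, and put $t=h/h'$. The divergence between the two normal laws in (3) is

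$$\frac k2(t-1-\log t)+\frac{\rho^2(y-y')^2}{2\sigma^2h'}\le c^2,$$

because $t-1-\log t\le(t-1)^2$ for $t\ge1/2$. Hence $G$ varies by at most $\sqrt2\,cb\sigma/\sqrt n$ on a cell.

Replace $G$ on each cell by its value at one point of the cell. This changes $\mathbb Q_\pi$ by at most $cb/\sqrt2$ in total variation. It also puts the conditional mean of $e$ in $\mathcal S$. Therefore $|E_{\mathbb Q_\pi}(\varphi-\bar\varphi)|\le\sqrt2\,bc$ for every $\pi$. Apply Lemma 2 to $F=\pm(\varphi-\bar\varphi)$. ∎

### S.4 Proof of Theorem 3

Write $\|\cdot\|_2$ for the norm of $L^2(\mathcal N)$. Replacing $f$ by $f'$ changes the law of the data by at most $\|f-f'\|_2/(2\sigma)$ in total variation. It changes $\lambda$ and $\lambda_w$ by at most $\|f-f'\|_2/\sigma$. We may therefore assume that $f$ is bounded and Lipschitz.

*Step 1: fixed directions look random given $\mathbf P$.* The column space is spanned by $\mathbf 1$ and $p-1$ independent standard normal vectors. The first $k$ of these form $\mathbf U=(U_{ij})$. Choose $\mathbf u$ as a function of $\mathbf P$, with first column $\mathbf 1/\sqrt n$.

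A standard normal matrix is the product of a uniform orthonormal frame and the square root of an independent Wishart matrix. Hence, given $\mathbf P$, the matrix $\mathbf u^T\mathbf U$ has the following law. Its first row is standard normal. Its other rows form an independent matrix $\mathbf A$, whose law is invariant under left multiplication by orthogonal matrices, and $\mathbf A^T\mathbf A\sim\mathrm{Wishart}_k(n-1,\mathbf I)$.

Given $\mathbf P$, the responses thus follow (2) with design $\sqrt n\,\mathbf u$, with

$$g(y,\zeta_2,\dots,\zeta_k)=n^{-1/2}f\big((y-\mu)/s,\zeta_2,\dots,\zeta_k\big),$$

and with directions drawn from a law $\pi_n$. Take $\tau^2=ns^2/(p\sigma^2)$, so that $\rho\to\rho_\kappa$. Under $\pi_0$ the entries of $\mathbf u^T\mathbf U$ are then i.i.d. $N(0,n/p)$. We claim that

$$D(\pi_n\|\pi_0)=O(\log n). \tag{9}$$

Both laws of $\mathbf A$ are invariant, so it suffices to compare the first row and the Bartlett factors of $\mathbf A^T\mathbf A$. This gives a fixed number of terms $D(N(0,1)\|N(0,n/p))\le\frac12\log n$, together with the terms $D(\chi^2_{n-j}\|\frac np\chi^2_{p-j})$ for $j\le k$.

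For the latter, let $X\sim\chi^2_{n-j}$ and $t=pX/\{n(p-j)\}$. By Stirling's formula, minus the log density of $\frac np\chi_{p-j}^2$ at $X$ is at most

$$\log X+\tfrac12(p-j)(t-1-\log t)+O(1).$$

Here $E(t-1-\log t)=O(p^{-2}+n^{-1})$, and the density of $X$ is bounded by one. This proves (9).

*Step 2: application of Theorem 1.* Each $h_i-1/n$ is $1-1/n$ times a $\mathrm{Beta}((p-1)/2,(n-p)/2)$ variable. Since $p/\log n\to\infty$, chi-square tail bounds and a union bound give

$$\max_i|nh_i/p-1|\to0\quad\text{in probability.} \tag{10}$$

Thus $d\ge p/2$ with probability tending to one. Let $\mathbb Q$ be the law of $(\mathbf P,Y)$ under which $Y$ has law $\mathbb Q_{\pi_n}$ given $\mathbf P$. By Theorem 1 and (9), the total variation distance between $\mathbb Q$ and the true law tends to zero.

*Step 3: limits of the weights.* First let $f=0$. The law of $(\mathbf P,\hat Y)$ is then invariant under rotations that fix $\mathbf 1$. Hence $V$ is distributed as a standardized normal sample. Given $\hat Y$, the matrix $\mathbf M$ is a uniformly distributed projection of rank $n-p$ in the orthogonal complement of $\mathbf 1$ and $V$.

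Let $w^\perp$ be the projection of $w(V)$ on this complement. Then $n^{-1}\|w^\perp\|^2\to\sum_{j\ge2}w_j^2$. The ratio $\|\mathbf Mw^\perp\|^2/\|w^\perp\|^2$ is a beta variable that tends to $1-\kappa$. By polarization, for continuous $w$ and $w'$ of polynomial growth,

$$n^{-1}w(V)^T\mathbf Mw'(V)\to(1-\kappa)\sum_{j\ge2}w_jw_j'\quad\text{in probability.} \tag{11}$$

Also, the empirical mean and variance of the fitted values tend to $\mu$ and $s^2+\kappa\sigma^2$.

For bounded $f$, the likelihood ratio with respect to $f=0$ has a bounded second moment. These limits therefore hold under the alternative. They also hold under $\mathbb Q$, because they concern only $(\mathbf P,\hat Y)$.

Put

$$w^f(t)=Ef\big(\rho_\kappa t+\sqrt{1-\rho_\kappa^2}\,Z_1,Z_2,\dots,Z_k\big).$$

By Mehler's formula, its Hermite coefficients are $\rho_\kappa^ja_j$. We have $\rho^2\sigma^2h_i/s^2=(1-\rho^2)nh_i/p$. So (3), (10), the limits of the mean and variance, and the Lipschitz property give

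$$\|\mathbf G-n^{-1/2}w^f(V)\|\to0\quad\text{in probability.} \tag{12}$$

By (11) and (12), $\Delta=\|\mathbf M\mathbf G\|/\sigma$ tends to $\lambda$ in probability.

*Step 4: parts (a) and (b).* Let $\mathbb Q^0$ be obtained from $\mathbb Q$ by setting the conditional mean of $e$ to zero. Given $\mathbf P$, it is a mixture of the null laws $N(\mathbf x\theta+\mathbf P\mathbf g,\sigma^2\mathbf I)$. Hence $E_{\mathbb Q^0}\varphi_n\le\alpha$.

Given $(\mathbf P,\hat Y)$, the log likelihood ratio of $\mathbb Q$ to $\mathbb Q^0$ is $N(-\Delta^2/2,\Delta^2)$ under $\mathbb Q^0$ and $N(\Delta^2/2,\Delta^2)$ under $\mathbb Q$. Since $\Delta\to\lambda$, the Neyman–Pearson lemma and Step 2 give (a).

Under $\mathbb Q$, the variable $w(V)^Te/(\sigma\|\mathbf Mw(V)\|)$ is conditionally normal with variance one. Its mean tends to $\lambda_w$ by (11) and (12), and $\hat\sigma\to\sigma$ in probability. This gives the limit in (b). The statements on the supremum follow from the Cauchy–Schwarz inequality and the density of polynomials in $L^2(\mathcal N)$.

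*Step 5: part (c).* Put $a=\mathbf Mw(V)$, and let $\mathbf\Pi$ be a uniform permutation matrix. The permuted statistic is

$$\frac{\sqrt{n-p}\;a^T\mathbf\Pi e}{\|a\|\,\|\mathbf M\mathbf\Pi e\|}.$$

By contiguity, it suffices to show for $f=0$ that its conditional law tends to $N(0,1)$ in probability.

Both $a$ and $e$ sum to zero, so $a^T\mathbf\Pi e$ has variance $\varsigma^2=\|a\|^2\|e\|^2/(n-1)$, which is of order $n$. By Bolthausen (1984), the Kolmogorov distance between $a^T\mathbf\Pi e/\varsigma$ and $N(0,1)$ is at most

$$C\sum_i|a_i|^3\sum_i|e_i|^3\big/(n\varsigma^3).$$

The $e_i$ are normal with variance at most $\sigma^2$, so $\sum_i|e_i|^3=O_P(n)$. By Step 3, $a$ is the sum of two vectors. One is $w^\perp$ times a number in $[0,1]$. The other has length $O_P(\sqrt n)$ and a uniform direction in a subspace of dimension $n-3$. Thus $\sum_i|a_i|^3=O_P(n)$, and the distance is $O_P(n^{-1/2})$.

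It remains to treat $F=\|\mathbf M\mathbf\Pi e\|$. Its conditional second moment is $(n-p)\|e\|^2/(n-1)$. The spectral gap of random transpositions is $2/n$ (Diaconis and Shahshahani, 1981). Therefore

$$\mathrm{var}(F)\le n^{-1}\sum_{i<j}E(F-F_{ij})_+^2,$$

where $F_{ij}$ is the value after positions $i$ and $j$ are exchanged. Let $\xi$ be a subgradient of $\|\mathbf M\cdot\|$ at $\mathbf\Pi e$, so that $\|\xi\|\le1$. By convexity, $(F-F_{ij})_+\le2|\xi_i-\xi_j|\max_l|e_l|$. Hence $\mathrm{var}(F)\le4\max_le_l^2=O_P(\log n)$. The ratio of $F^2$ to its conditional mean therefore tends to one, which proves (c). ∎

### S.5 Proof of Proposition 1

We have $G\equiv0$ because $E\,\mathrm{sign}(Z_2)=0$, so $\mathbb Q=\mathbb Q^0$. Suppose that $b_n^2=o(\sqrt p)$. By (9) and (10), the bound of Theorem 1 is $O\{b_n^2(\log n+b_n^2)/p\}=o(1)$ with probability tending to one. This proves the first claim.

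For the second claim, let $\mathbf S=\mathrm{diag}(\mathrm{sign}\,V_i)$ and $\mathbf K=\mathbf M\mathbf S\mathbf P\mathbf S\mathbf M$. Then $0\preceq\mathbf K\preceq\mathbf I$ and $\mathrm{tr}\,\mathbf K\le p$. Under $H_0$, given $(\mathbf P,\hat Y)$, the direction of $e$ is uniform. So $e^T\mathbf Ke/\hat\sigma^2$ has mean $\mathrm{tr}\,\mathbf K$ and variance at most $2p$. By Chebyshev's inequality, rejecting when it exceeds $\mathrm{tr}\,\mathbf K+\sqrt{2p/\alpha}$ gives an invariant test of conditional level $\alpha$.

Under the alternative put $\delta=b_n\sigma/\sqrt n$. Since $\mathbf M\epsilon$ is independent of $\hat Y$ given the design,

$$e^T\mathbf Ke=\sigma^2\mathrm{tr}\,\mathbf K+\mathbf g^T\mathbf K\mathbf g+O_P(\sqrt p+b_n).$$

Moreover $\hat\sigma^2-\sigma^2=O_P(n^{-1/2}+\delta^2)$, so $(\hat\sigma^2-\sigma^2)\,\mathrm{tr}\,\mathbf K=o_P(\sqrt p+b_n^2)$. It therefore suffices to show that $\mathbf g^T\mathbf K\mathbf g\ge\{2/\pi+o_P(1)\}n\delta^2$.

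The variable $g_i$ is orthogonal to $1$, $U_{i1}$ and $U_{i2}$, and the other $p-3$ normal columns are independent of $\mathbf g$. Hence $\|\mathbf P\mathbf g\|^2=O_P(p\delta^2)$. Also $\|\hat Y-\mu\mathbf 1-s\mathbf U_{\cdot1}\|^2=O_P(p)$. It follows that $\mathrm{sign}\,V_i=\mathrm{sign}\,U_{i1}$ for all but $o_P(n)$ observations. Consequently

$$\mathbf U_{\cdot2}^T\mathbf S\mathbf M\mathbf g=\delta\sum_i|U_{i2}|+o_P(n\delta).$$

Since $\mathbf U_{\cdot2}$ lies in the column space,

$$\mathbf g^T\mathbf K\mathbf g=\|\mathbf P\mathbf S\mathbf M\mathbf g\|^2\ge\frac{(\mathbf U_{\cdot2}^T\mathbf S\mathbf M\mathbf g)^2}{\|\mathbf U_{\cdot2}\|^2}=\{2/\pi+o_P(1)\}\,n\delta^2.\qquad∎$$

### S.6 Proof of Theorem 4

Let $\zeta_i=(\mathbf x_i^T\gamma_2,\dots,\mathbf x_i^T\gamma_k)$, and let $\nu_i$ be its law under $\pi_0$. For a law $\nu$ of $\zeta_i$, let $q_i^\nu$ be the resulting density of $Y_i$. Thus $q_i^{\nu_i}$ is the density of $\mathbb L_i$.

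For $t,t',t''\in[-\delta,\delta]$, the assumption and the triangle inequality give

$$\int\frac{\{q_i(y\mid t)-q_i(y\mid t')\}^2}{q_i(y\mid t'')}\,dy\le\frac{4B^2}n.$$

The function $(u,v)\mapsto u^2/v$ is jointly convex. The same bound therefore holds when the three densities are replaced by mixtures.

Write $\nu-\nu_i=\varepsilon(\nu^+-\nu^-)$, where $\nu^\pm$ are probability measures and $\varepsilon$ is the total variation distance. By Pinsker's inequality, $\varepsilon^2\le D(\nu\|\nu_i)/2$. Hence

$$D(q_i^\nu\|q_i^{\nu_i})\le\chi^2(q_i^\nu\|q_i^{\nu_i})\le\frac{4B^2}n\varepsilon^2\le\frac{2B^2}nD(\nu\|\nu_i). \tag{13}$$

Given $Y_1,\dots,Y_{i-1}$, the density of $Y_i$ is $q_i^\nu$ with $\nu=\mathcal L(\zeta_i\mid Y_1,\dots,Y_{i-1})$. We now use, in turn, the chain rule with (13), the convexity of the divergence, and Lemma 1:

$$\begin{aligned}D(\mathbb P_\pi\|\mathbb L_1\otimes\dots\otimes\mathbb L_n)&\le\frac{2B^2}n\sum_iED\big(\mathcal L(\zeta_i\mid Y_1,\dots,Y_{i-1})\|\nu_i\big)\\&\le\frac{2B^2}n\sum_iED\big(\mathcal L(\zeta_i\mid Y)\|\nu_i\big)\\&\le\frac{2B^2}dED(\pi^Y\|\pi_0).\end{aligned}$$

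Finally, compare the joint law of the directions and $Y$ with the law under which they are independent, with marginals $\pi_0$ and $\prod_iq_i(\cdot\mid0)$. As in Step 3 of S.2, this gives $ED(\pi^Y\|\pi_0)\le D(\pi\|\pi_0)+B^2$. ∎

### S.7 Proof of Theorem 5

Let $\ell=-q'/q$. Finite Fisher information gives $\int(\sqrt{q(\cdot-t)}-\sqrt q)^2\le\mathcal It^2/4$ and

$$\sqrt{q(\cdot-t)}=\sqrt q\,(1+t\ell/2)+o(t)\quad\text{in }L^2. \tag{14}$$

The model is therefore locally asymptotically normal, with score $f(U_{i1},\dots,U_{ik})\ell(\epsilon_i)$ (van der Vaart, 1998, Chapter 7). By the first bound, we may again assume that $f$ is bounded and Lipschitz. Put $\bar f(t)=Ef(t,Z_2,\dots,Z_k)$.

*Upper bound.* Condition on $\mathbf P$ and $\mathbf U_{\cdot1}$. By (9) and the chain rule, the conditional law of the remaining directions has expected divergence $O(\log n)$ from $\pi_0$. Theorem 4 applies with bounded $B$. By (10) we may therefore replace $f(U_{i1},\dots,U_{ik})$, at a cost $o(1)$ in total variation, by conditionally independent bounded variables $t_i$. Their conditional means satisfy $\max_i|\bar t_i-\bar f(U_{i1})|\to0$ in probability. For $k=1$ no replacement is needed.

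By (14) and the triangle inequality, the square root of the density $Eq(\cdot-t_i/\sqrt n)$ equals

$$\sqrt q\,\Big\{\Big(1+\frac{\bar t_i\ell}{2\sqrt n}\Big)^2+\frac{\mathrm{var}(t_i)\,\ell^2}{4n}\Big\}^{1/2}+o(n^{-1/2})$$

in $L^2$, uniformly in $i$. The factor multiplying $\sqrt q$ differs from $1+\bar t_i\ell/(2\sqrt n)$ by $O\{\min(|\ell|/\sqrt n,\ell^2/n)\}$. By dominated convergence, this is $o(n^{-1/2})$ in $L^2(q)$.

Summing squared Hellinger distances shows that $t_i$ may be replaced by $\bar f(U_{i1})$, again at a cost $o(1)$. An invariant test thus has the same power against $f$ as against $\bar f$, up to $o(1)$. The Neyman–Pearson test of the null sequence given by $a_0+a_1U_{i1}$ against $\bar f(U_{i1})$ has limiting power $\Phi(\lambda_q-z_\alpha)$. This proves the bound.

*Attainment.* Fit the model on the first $m=\lceil\sqrt{np}\,\rceil=o(n)$ observations. For the remaining observations, let $V_i$ be the standardized predicted values. Let $r_i$ and $\tilde w_i$ be the residuals from the simple regressions of $Y_i$ and $w(V_i)$ on $V_i$. Here $w$ is bounded, Lipschitz and not constant.

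Choose a smooth, compactly supported $\psi$ with $\mathrm{var}\,\psi(\epsilon_1)>0$. We reject when

$$S=\frac{\sum_{i>m}\tilde w_i\psi(r_i)}{\|\tilde w\|\,\{\mathrm{var}\,\psi(\epsilon_1)\}^{1/2}}>z_\alpha.$$

This test is invariant.

Let $f=0$. In the metric of the covariance matrix of the covariates, the fitted slopes have mean squared error $O(p/m)=o(1)$. The correlation $\varrho$ between the predicted value and $U_{i1}$ therefore tends to one in probability. Given the first $m$ observations, the other responses follow a simple linear regression on $V_i$. Its errors are

$$\epsilon_i'=\epsilon_i+s\sqrt{1-\varrho^2}\,N_i,$$

where the $N_i$ are standard normal and the pairs $(\epsilon_i,N_i)$ are i.i.d. and independent of $V$.

Thus $r_i=\epsilon_i'-c_0-c_1V_i$ with $c_0,c_1=O_P(n^{-1/2})$. Since $\tilde w$ is orthogonal to $\mathbf 1$ and $V$, the sums $\sum_i\tilde w_i\psi'(\epsilon_i')$ and $\sum_i\tilde w_iV_i\psi'(\epsilon_i')$ are $O_P(\sqrt n)$. Taylor's formula then gives

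$$\sum_{i>m}\tilde w_i\psi(r_i)=\sum_{i>m}\tilde w_i\psi(\epsilon_i')+O_P(1).$$

Replacing $\epsilon_i'$ by $\epsilon_i$ adds a conditionally centred term of variance $o_P(n)$.

Put $w^\circ(t)=w(t)-w_0-w_1t$. Since $\varrho\to1$ and $w$ is Lipschitz, $\sum_{i>m}\{\tilde w_i-w^\circ(U_{i1})\}^2=o_P(n)$. Therefore

$$S=\frac{\sum_{i=1}^nw^\circ(U_{i1})\{\psi(\epsilon_i)-E\psi(\epsilon_1)\}}{\sqrt n\,\|w^\circ\|_2\,\{\mathrm{var}\,\psi(\epsilon_1)\}^{1/2}}+o_P(1).$$

By Le Cam's third lemma, under any square integrable $f$ the statistic $S$ is asymptotically normal with variance one and mean

$$\frac{E\{\psi(\epsilon_1)\ell(\epsilon_1)\}}{\{\mathrm{var}\,\psi(\epsilon_1)\}^{1/2}}\cdot\frac{\sum_{j\ge2}a_jw_j}{\big(\sum_{j\ge2}w_j^2\big)^{1/2}}.$$

This mean is zero when $\lambda_q=0$, and in particular for affine $f$. Otherwise it tends to $\lambda_q$ as $\psi\to\ell$ in $L^2(q)$ and $w\to\bar f$ in $L^2(\mathcal N)$. ∎
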